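\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{Theorem}{{\bf Theorem}}
\newtheorem{Proposition}{{\bf Proposition}}
\newtheorem{definition}{{\bf Definition}}
\newtheorem{Lemma}{{\bf Lemma}}
\newtheorem{Corollary}{{\bf Corollary}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\dm}{d_{\max}}

\begin{document}
\title{Approximate Consensus by Local Voting Under Unbounded Random Delays with Application to Load Balancing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies the local voting protocol with a nonvanishing step size $\alpha$ in a directed network with independent random weights, measurement noise and i.i.d.\ delays. Amelina, Fradkov, Jiang and Vergados bounded the mean square distance between this system and its averaged model. With delays, their bound is small only for $O(\log(1/\alpha))$ steps. We prove a bound whose constants are uniform over all delay laws, bounded or not. For nondecreasing nonexpansive agents with bounded averaged trajectories it is small for $o(\alpha^{-2})$ steps, which is optimal.

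For integrator agents we remove the restriction on the horizon. On a strongly connected network, under a step size condition that does not involve the delays, the limiting mean square disagreement is $O(\alpha+\alpha^2m)$, where $m$ is the largest \emph{median} delay. No moment of the delays is required. The explicit bound is attained on directed cycles of $n$ agents up to the factor $1-1/n$. If the network only has a spanning tree, the same order holds with means in place of medians outside the root component, and finiteness of these means cannot be dropped. An application to load balancing is given.
\end{abstract}

\section{Introduction}
\IEEEPARstart{A}{gents} that exchange noisy and outdated measurements can reach exact consensus if their step sizes tend to zero \cite{Huang}. In load balancing and other tracking tasks the step size has to stay positive. Some disagreement then persists, and one needs to know how it depends on the step size, the elapsed time and the delays.

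Amelina, Fradkov, Jiang and Vergados \cite{AFJV}, continuing \cite{AF}, studied this question by the method of averaged models. For delays at most $\bar d$ and steps $\alpha_t\le\bar\alpha$, their main estimate \cite[Theorem 3]{AFJV} is
\begin{equation}\label{old}
\E\max_{t\le T}\|\bar X_t-\bar Z_t\|^2\le c_1\tau_Te^{c_2\tau_T^2}\bar\alpha,\qquad \tau_T=2^{\bar d}\sum_{t<T}\alpha_t .
\end{equation}
Here $\bar X_t$ and $\bar Z_t$ stack the last $\bar d+1$ states of the system and of its averaged model. Their conditions for approximate consensus with delays are derived from \eqref{old}. The constant $c_1$ contains a factor $(1+c_3)^T$, and $c_3\ge1$ when $\bar d\ge1$. So for a constant step $\alpha$ the estimate covers $O(\log(1/\alpha))$ steps, whereas the averaged model needs at least order $1/\alpha$ steps to approach consensus.

\emph{In this paper, we extend the averaging estimate to the optimal horizon and, for integrator agents, find the sharp worst-case effect of the delays on the accuracy of consensus over an infinite horizon.}

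Later work on local voting treats the asymptotic accuracy for linear agents and the choice of the step size \cite{AGK,AAIJ}. As far as we know, delays in that line of work are bounded and are handled by enlarging the state. Without delays, the steady-state disagreement has been studied for symmetric and reversible weights \cite{XBK,JO}, for random and Markov switching \cite{VFP,CSL}, and for fixed digraphs \cite{YS}. The noisy protocols of \cite{ZLZ,WZWZ} also delay the agent's own state, and their gain conditions depend on the delay. In asynchronous optimization, unbounded random delays are treated in \cite{HY}, and rates governed by a quantile of the delay are obtained in \cite{AGaK} with an algorithm designed for that purpose. Here the protocol is unchanged and the agents do not know the age of their measurements. We know of no earlier bound on the disagreement that is free of moment conditions on the delays.

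The contributions are as follows. First, for Lipschitz agents we replace \eqref{old} by a bound with constants uniform over all delay laws (Theorem~\ref{T1}). Second, for nondecreasing nonexpansive agents on a strongly connected network and small steps, we bound the time-averaged error in the differences between agents on every horizon (Theorem~\ref{T2}). Third, for integrator agents we prove bounds at every time instant, in terms of median delays inside the root component and mean delays outside it (Theorems~\ref{T3} and~\ref{T4}). Fourth, we give matching examples for Theorems~\ref{T1}, \ref{T3} and~\ref{T4} (Theorem~\ref{T5}).

Our energy estimates are discrete stochastic versions of the usual passivity argument for delayed networks \cite{CS}. They compare the present state of an agent with \emph{past} states of its neighbors. The main new step is a maximum principle for the increments of the covariance function, which turns this into a comparison at equal times.

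Section II describes the model, Section III states the results, Section IV treats load balancing, and Section V concludes.

\section{Preliminaries}

\subsection{Concepts of Graph Theory}
Agents are indexed by superscripts from $N=\{1,\dots,n\}$. Let $A=[a^{ij}]$ be a nonnegative matrix with zero diagonal. There is a \emph{link} from $j$ to $i$ if $a^{ij}>0$. Put $a^i=\sum_ja^{ij}$, $\dm=\max_ia^i$ and $\mathcal L=\mathrm{diag}(a^i)-A$. If the graph is strongly connected, there is a positive probability vector $\pi$ with
\begin{equation}\label{pi}
\sum_i\pi^ia^{ij}=\pi^ja^j ,
\end{equation}
and $\pi_{\min}$ denotes its least entry. If the graph has a spanning tree, the roots of its spanning trees form the \emph{root component} $\mathcal R$. It is strongly connected and no link enters it. The Euclidean and maximum norms are $\|\cdot\|$ and $\|\cdot\|_\infty$.

\subsection{Problem Statement}
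The network of \cite{AFJV} with the local voting protocol is
\[
x^i_{t+1}=x^i_t+f^i(x^i_t,u^i_t),\qquad
u^i_t=\alpha_t\sum_jb^{ij}_t\bigl(x^j_{t-d^{ij}_t}+w^{ij}_t-x^i_t-w^{ii}_t\bigr).
\]
The weights $b^{ij}_t$, delays $d^{ij}_t$ and noises $w^{ij}_t$ are random, and a link that is down has weight zero. The steps $\alpha_t>0$ are deterministic and bounded. The vector $x_0$ is deterministic and, as in \cite{AFJV}, $x_t=0$ for $t<0$.

\begin{definition}
The network is in \emph{mean square $\varepsilon$-consensus} at time $t$ if $\E(x^i_t-x^\star_t)^2\le\varepsilon$ for all $i$ and some random variable $x^\star_t$.
\end{definition}

\subsection{Preliminary Results}
The standing assumption of \cite{AFJV} determines the form of $f^i$.

\begin{Lemma}
Let $f$ be globally Lipschitz, and let $\E f(x,u)=f(x,\E u)$ for each $x$ and each integrable $u$. Then $f(x,u)=f(x,0)+\kappa u$ with a constant $\kappa$.
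\end{Lemma}
\begin{IEEEproof}
Two-point laws of $u$ show that $f(x,u)=f(x,0)+\kappa(x)u$. Since $f(x,u)-f(x',u)$ is bounded in $u$, we have $\kappa(x)=\kappa(x')$.
\end{IEEEproof}

We take the gains $\kappa^i$ to be positive and absorb them into the weights. With $\phi^i(x)=x+f^i(x,0)$ and $\xi^i_t=\sum_jb^{ij}_t(w^{ij}_t-w^{ii}_t)$, the system becomes
\begin{equation}\label{sys}
x^i_{t+1}=\phi^i(x^i_t)+\alpha_tU^i_t(x)+\alpha_t\xi^i_t,\qquad
U^i_t(y)=\sum_jb^{ij}_t\bigl(y^j_{t-d^{ij}_t}-y^i_t\bigr).
\end{equation}

\section{Main Results}
The theorems of this section are proved in the appendices.

\subsection{Main Assumptions}
We assume the following about \eqref{sys} throughout.

{\bf A1.} The maps $\phi^i$ are Lipschitz.

{\bf A2.} {\bf a)} The data $\bigl((b^{ij}_t,d^{ij}_t)_{j\in N},\xi^i_t\bigr)$ are independent for distinct pairs $(i,t)$. All weights and delays are mutually independent.

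{\bf b)} The weight $b^{ij}_t\ge0$ has mean $a^{ij}$ and finite variance $\sigma_b^{ij}$.

{\bf c)} The delay $d^{ij}_t$ has an arbitrary law $(p^{ij}_k)_{k\ge0}$ that does not depend on $t$.

{\bf d)} The noise $\xi^i_t$ is centered given the weights and delays, and $\E(\xi^i_t)^2\le\nu^2$.

This includes the random environment of \cite{AFJV}, where in addition $d^{ij}_t\le\bar d$. The averaged model is
\[
z^i_{t+1}=\phi^i(z^i_t)+\alpha_t\bar U^i_t(z),\qquad
\bar U^i_t(y)=\sum_{j,k}a^{ij}p^{ij}_k(y^j_{t-k}-y^i_t),
\]
with $z_t=x_t$ for $t\le0$. Write $e_t=x_t-z_t$.

Let $\beta$ be the maximum of $\sigma_b^{ij}/a^{ij}$ over the links. Put $\chi=\beta$ if all delays are deterministic, and $\chi=\beta+\dm$ otherwise. Define
\[
\cD^i_t(y)=\sum_{j,k}a^{ij}p^{ij}_k|y^j_{t-k}-y^i_t|^2,\qquad
\sigma_t^2=\nu^2+2\chi\max_i\cD^i_t(z).
\]
The deterministic number $\sigma_t^2$ measures the noise along the averaged trajectory. It is at most $\nu^2+8\chi\dm\max_{s\le t}\|z_s\|_\infty^2$.

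For a strongly connected graph and an integer $m\ge0$, put
\[
\cE_m(y)=\sum_{i,j}\pi^ia^{ij}\sum_{k\le m}p^{ij}_k\,(y^i-y^j)^2,\qquad
\mu_m=\sum_{i,j}\pi^ia^{ij}\sum_{k\le m}kp^{ij}_k\le\dm m .
\]
If $\Pr(d^{ij}_t\le m)\ge1/2$ on every link, then summation along paths gives
\begin{equation}\label{conn}
\max_{i,j}(y^i-y^j)^2\le C_A\,\cE_m(y),
\end{equation}
where $C_A$ depends only on $A$.

\subsection{The Case of Nonlinear Agents}
Fix $\rho\ge1$ such that, for all $i$ and $t$, the map $x\mapsto\phi^i(x)-\alpha_ta^ix$ is Lipschitz with constant $\rho-\alpha_ta^i$. Such a $\rho$ exists by {\bf A1}. If the $\phi^i$ are nondecreasing and $1$-Lipschitz and $\alpha_t\dm\le1/2$, one can take $\rho=1$. Put
\[
Q_T=\sum_{t<T}\rho^{2(T-1-t)}\alpha_t^2\sigma_t^2,\qquad
S_T=\sum_{t<T}\alpha_t^2,\qquad
\Delta_T=\sum_{s<T}\Bigl(\max_{s\le t<T}\alpha_t-\alpha_s\Bigr).
\]
Note that $\Delta_T=0$ for nonincreasing steps.

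\begin{Theorem}\label{T1}
If {\bf A1} and {\bf A2} hold, {\bf then} for every graph and every $T$
\[
\E\max_{t\le T}\|x_t-z_t\|^2\le C(1+\Delta_T)\,e^{8\chi\dm S_T}\,Q_T ,
\]
where $C$ depends only on $A$.
\end{Theorem}

For $\rho=1$, a constant step and bounded $\sigma_t$, the right side is $O(\alpha^2T)$ for $T\le\alpha^{-2}$. It therefore tends to zero when $T=o(\alpha^{-2})$. Passing to the stacked vectors of \eqref{old} costs only the factor $\bar d+1$.

On longer horizons the agents may drift away from the averaged model together. Their differences still follow it on average.

\begin{Theorem}\label{T2}
If the graph is strongly connected, the $\phi^i$ are nondecreasing and $1$-Lipschitz, and $\alpha_t=\alpha$ with $\alpha(\dm+\beta)\le1/8$, {\bf then} for all $T\ge1$ and $m\ge0$
\[
\frac1T\sum_{t<T}\E\,\cE_m(x_t-z_t)\le C_0\,\alpha(1+\alpha\dm m)^2\,\frac1T\sum_{t<T}\sigma_t^2 ,
\]
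where $C_0$ is an absolute constant.
\end{Theorem}

\subsection{The Case of Integrator Agents}
In this subsection $f^i(x,u)=u$ and $\alpha_t=\alpha$, as in \cite[Theorem 5]{AFJV}. Put $\theta=1-\alpha(\dm+\beta)$.

\begin{Theorem}\label{T3}
Let $\phi^i(x)=x$, let the graph be strongly connected, and let $\theta>0$. For $m\ge0$ put
\[
K_m=\frac1{\alpha\theta}+g\mu_m,\qquad
g=\frac{1+\alpha\chi/(\theta\pi_{\min})}{1-\alpha\dm}.
\]
{\bf Then} there are numbers $r_t\ge0$ with $\sum_tr_t\le K_m\|x_0\|^2$ such that, for all $t\ge0$,
\begin{align}
\E\,\cE_m(x_t)&\le\alpha^2\nu^2K_m+r_t,\label{main}\\
\E\,\cE_m(x_t-z_t)&\le\alpha^2\nu^2K_m+4\dm\alpha\chi\theta^{-1}\|x_0\|_\infty^2 .\nonumber
\end{align}
\end{Theorem}

The part of each delay law above $m$ is unrestricted. For deterministic weights, $\theta>0$ is the usual condition $\alpha<1/\dm$.

\begin{Theorem}\label{T4}
Let $\phi^i(x)=x$, let the graph have a spanning tree, and let $\theta\ge1/2$. Let $m$ be an integer such that $\Pr(d^{ij}_t\le m)\ge1/2$ on the links inside $\mathcal R$ and $\E d^{ij}_t\le m$ on all other links. {\bf Then} for all $i,j\in N$ and $t\ge0$
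\begin{align*}
\E(x^i_t-x^j_t)^2&\le C\nu^2(\alpha+\alpha^2m)+r_t,\\
\E(e^i_t-e^j_t)^2&\le C\nu^2(\alpha+\alpha^2m)+C\alpha\|x_0\|_\infty^2 .
\end{align*}
Here $r_t\ge0$, $\sum_tr_t\le C(\alpha^{-1}+m)\|x_0\|^2$, and $C$ depends only on $A$ and $\beta$.
\end{Theorem}

Taking $x^\star_t=x^1_t$ and counting the times with $r_t>\varepsilon/2$ gives the following.

\begin{Corollary}\label{C1}
If, in Theorem~\ref{T4}, $C\nu^2(\alpha+\alpha^2m)\le\varepsilon/2$, {\bf then} mean square $\varepsilon$-consensus holds at all times $t\ge0$, with at most $2C(\alpha^{-1}+m)\|x_0\|^2/\varepsilon$ exceptions.
\end{Corollary}

\subsection{Sharpness of the Bounds}
In the examples below $x_0=0$, the steps lie in $(0,1)$, and every link has mean weight one. The noises $\xi^i_t$ are independent of the delays and have variance $\nu^2>0$. Unless stated otherwise, the weights are deterministic, the delays are zero, the step is constant and $\phi^i(x)=x$. On the \emph{directed cycle}, agent $i$ observes agent $i-1$ modulo $n$, where $n\ge2$.

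\begin{Theorem}\label{T5}
{\bf a)} On the directed cycle with $\phi^i(x)=\rho x$ and any steps, $\E\|x_T-z_T\|^2\ge Q_T$.

{\bf b)} On the directed cycle with all delays equal to $m$,
\[
\lim_{t\to\infty}\E\,\cE_m(x_t)=\Bigl(1-\frac1n\Bigr)\frac{\nu^2(\alpha+\alpha^2m)}{1-\alpha}=\Bigl(1-\frac1n\Bigr)\alpha^2\nu^2K_m .
\]

{\bf c)} On the directed cycle with weights of variance $\beta$, if $\theta<0$ and $n$ is large enough, then $\E\,\cE_0(x_t)\to\infty$.

{\bf d)} Let agents 1 and 2 observe each other, and let agent 3 observe agent 1 with a delay of infinite mean. Then $\E(x^3_t-x^1_t)^2\to\infty$.

{\bf e)} Let two agents observe each other with the delay $t\bmod m$, where $m\ge2$, so that {\bf A2c} fails. Then $\limsup_t\E(x^1_t-x^2_t)^2\ge\alpha\nu^2(1-\alpha)^{-m}/4$.
\end{Theorem}

By a), the horizon $o(\alpha^{-2})$ is optimal. By b), the first term of \eqref{main} cannot be reduced by any constant factor, and the step size condition of Corollary~\ref{C1} has the right order. By c), the threshold $1/(\dm+\beta)$ cannot be raised. By d), medians do not suffice outside $\mathcal R$. Part e) shows that these bounds do not extend to arbitrary bounded time-varying delays.

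\section{The Load Balancing Problem}
In the model of \cite[Section IV]{AFJV} with constant productivities, the load $x^i_t$ is the queue length divided by the productivity. It obeys
\[
x^i_{t+1}=x^i_t-1+J^i_t+u^i_t,
\]
where $J^i_t$ is the new work in the same units. Let the step be constant. Let the $J^i_t$ be independent of each other and of all other data, with means $\ell^i$ and variances at most $\sigma_J^2$. Adding $(J^i_t-\ell^i)/\alpha$ to $\xi^i_t$ gives \eqref{sys} with $\phi^i(x)=x-1+\ell^i$, and {\bf A2} holds with $\nu^2+\sigma_J^2/\alpha^2$ in place of $\nu^2$. Theorem~\ref{T4} then gives the following.

\begin{Corollary}
If all $\ell^i=1$ and the graph, delays and step satisfy the conditions of Theorem~\ref{T4}, {\bf then}
\[
\limsup_{t\to\infty}\E(x^i_t-x^j_t)^2\le C(\alpha^2\nu^2+\sigma_J^2)(\alpha^{-1}+m).
\]
\end{Corollary}

If the step $\alpha=\sigma_J/\nu$ is admissible, the bound equals $2C(\sigma_J\nu+\sigma_J^2m)$. For arbitrary $\ell^i$, and also for servers that idle when empty, $\phi^i(x)=(x-1)_++\ell^i$, the maps $\phi^i$ are nondecreasing and $1$-Lipschitz. Theorems~\ref{T1} and~\ref{T2} apply to them.

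\section{Conclusion}
For nondecreasing nonexpansive agents with bounded averaged trajectories, the averaged model is accurate for $o(\alpha^{-2})$ steps, whatever the laws of the i.i.d.\ delays. For integrator agents on a strongly connected network, the limiting mean square disagreement has worst-case order $\alpha+\alpha^2m$ for small steps, where $m$ is the largest median delay. For nonlinear agents our bound on arbitrary horizons is a time average and is quadratic in $m$. We do not know whether it can be made linear.

\appendices

\section{Proof of Theorem \ref{T1}}
Let $\mathcal F_t$ be generated by the data before time $t$, and write $\E_t=\E(\cdot\mid\mathcal F_t)$. By induction, all states are square integrable. Put
\[
P^i_t(y)=y^i_t+\alpha_t\bar U^i_t(y)=(1-\alpha_ta^i)y^i_t+\alpha_t\sum_{j,k}a^{ij}p^{ij}_ky^j_{t-k}.
\]
This is a convex combination when $\alpha_ta^i\le1$. We omit the indices $i,t$ when they are clear.

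\begin{Proposition}\label{P1}
Let $y$ be adapted, square integrable and constant at negative times, with scalar or vector values. Then
\begin{gather}
|\bar U(y)|^2\le\dm\cD(y),\qquad \E_t|U(y)-\bar U(y)|^2\le\chi\cD(y),\label{mom}\\
|y^i_t|^2+2\alpha_t\,y^i_t\cdot\bar U(y)=P(|y|^2)-\alpha_t\cD(y),\label{id}
\end{gather}
and, for $\alpha_t=\alpha$,
\begin{equation}\label{en}
\E_t|y^i_t+\alpha U(y)|^2\le P(|y|^2)-\alpha\theta\,\cD(y).
\end{equation}
\end{Proposition}
\begin{IEEEproof}
The first bound is the Cauchy--Schwarz inequality. Let $\delta_j=y^j_{t-d^{ij}_t}-y^i_t$. Given $\mathcal F_t$, the terms $b^{ij}_t\delta_j$ are independent, with variances
\[
\sigma_b^{ij}\E_t|\delta_j|^2+(a^{ij})^2\E_t|\delta_j-\E_t\delta_j|^2 .
\]
This gives the second bound. Identity \eqref{id} follows from $2u\cdot(v-u)=|v|^2-|u|^2-|v-u|^2$. Finally,
\[
\E_t|U|^2=\E_t\Bigl|\sum_ja^{ij}\delta_j\Bigr|^2+\sum_j\sigma_b^{ij}\E_t|\delta_j|^2\le(\dm+\beta)\cD,
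\]
which together with \eqref{id} gives \eqref{en}.
\end{IEEEproof}

\begin{Proposition}\label{P2}
Let $\alpha_t\dm\le1$. Let $e$ be any adapted square integrable process with $e_t=0$ for $t\le0$ and $|\E_te^i_{t+1}|\le P^i_t(|e|)$. Put $v^i_t=e^i_{t+1}-\E_te^i_{t+1}$ and $W_T=\sum_{t<T}\max_i\E(v^i_t)^2$. Then
\[
\E(e^i_t)^2\le W_t,\qquad \E\max_{t\le T}\|e_t\|^2\le C(1+\Delta_T)W_T,
\]
where $C$ depends only on $A$.
\end{Proposition}
\begin{IEEEproof}
Jensen's inequality gives $\E(e^i_{t+1})^2\le P^i_t(\E e^2)+\E(v^i_t)^2$. The first bound follows by induction.

Let $\mathcal C$ be a strongly connected component, and let $\pi$ be the vector \eqref{pi} of its induced subgraph. Thus $\sum_{i\in\mathcal C}\pi^ia^{ij}\le\pi^ja^j$ for $j\in\mathcal C$. Let $M_t$ be the maximum of $|e^j_s|$ over $s\le t$ and over the agents $j\notin\mathcal C$ that have a path to $\mathcal C$. If there are none, let $M_t=0$. Put
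\[
\psi_t(u)=(|u|-M_t)_+^2,\qquad y^i_t=(|e^i_t|-M_t)_+,\qquad y_*=\max_{i\in\mathcal C,\,t\le T}y^i_t .
\]
Then $y^j=0$ for every $j\notin\mathcal C$ with a link into $\mathcal C$. Since $M_t$ is nondecreasing, $\hat e^i_t=\E_te^i_{t+1}$ satisfies
\[
(|\hat e^i_t|-M_t)_+\le P^i_t(y)\le y_*\qquad(i\in\mathcal C,\ t<T).
\]
The derivative $\psi_t'$ is $2$-Lipschitz. Hence
\[
(y^i_{t+1})^2\le\psi_t(e^i_{t+1})\le P^i_t(y^2)+\psi_t'(\hat e^i_t)v^i_t+(v^i_t)^2,\qquad|\psi_t'(\hat e^i_t)|\le2y_* .
\]

Multiply by $\pi^i$ and sum over $i\in\mathcal C$ and $t<T'$, where $T'\le T$. After telescoping, the left side is $\sum_i\pi^i(y^i_{T'})^2$. The coefficient of $(y^j_s)^2$ on the right is
\[
-\alpha_s\pi^ja^j+\sum_{i\in\mathcal C}\pi^ia^{ij}\sum_{k<T'-s}p^{ij}_k\alpha_{s+k}\le\pi^j\dm\Bigl(\max_{s\le t<T}\alpha_t-\alpha_s\Bigr).
\]
The terms containing $\psi_t'$ form a martingale. Davis's inequality \cite{Davis} states that $\E\max_t|X_t|\le c_D\E(\sum_t(X_{t+1}-X_t)^2)^{1/2}$ for a martingale with $X_0=0$, where $c_D$ is absolute. Taking the maximum over $T'$ and then expectations, we get
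\[
\pi_{\min}\E y_*^2\le(1+\dm\Delta_T)W_T+2c_D(W_T\,\E y_*^2)^{1/2}.
\]
Thus $\E y_*^2\le C(1+\Delta_T)W_T$. Since $|e^i_t|\le M_T+y_*$ on $\mathcal C$, induction over the components in topological order finishes the proof.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{T1}]
The error $e=x-z$ satisfies
\begin{equation}\label{err}
e^i_{t+1}=\phi^i(x^i_t)-\phi^i(z^i_t)+\alpha_t\bar U^i_t(e)+v^i_t,\qquad
v^i_t=\alpha_t\bigl(U^i_t(x)-\bar U^i_t(x)+\xi^i_t\bigr).
\end{equation}
By {\bf A2d}, \eqref{mom} and $\cD(x)\le2\cD(z)+2\cD(e)$,
\begin{equation}\label{v}
\E_tv^i_t=0,\qquad\E_t(v^i_t)^2\le\alpha_t^2\bigl(\sigma_t^2+2\chi\cD^i_t(e)\bigr).
\end{equation}
By the choice of $\rho$,
\[
|\E_te^i_{t+1}|\le(\rho-\alpha_ta^i)|e^i_t|+\alpha_t\sum_{j,k}a^{ij}p^{ij}_k|e^j_{t-k}| .
\]
As $\rho\ge1$, Proposition~\ref{P2} applies to $\rho^{-t}e_t$ with the steps $\alpha_t/\rho$. Let $W_t$ refer to this process. The first bound of the proposition gives $\E\cD^i_t(e)\le4\dm\rho^{2t}W_t$. So \eqref{v} yields
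\[
W_{t+1}\le(1+8\chi\dm\alpha_t^2)W_t+\rho^{-2t-2}\alpha_t^2\sigma_t^2 .
\]
Therefore $\rho^{2T}W_T\le e^{8\chi\dm S_T}Q_T$, and the second bound of the proposition proves the theorem.
\end{IEEEproof}

\section{Proof of Theorem \ref{T2}}
\begin{IEEEproof}
Write $\phi^i(x^i_t)-\phi^i(z^i_t)=\lambda^i_te^i_t$, where $\lambda^i_t\in[0,1]$ is $\mathcal F_t$-measurable. We claim that
\[
(\lambda e+\alpha\bar U(e))^2\le P(e^2)-\tfrac38\alpha\cD(e)-\tfrac34(1-\lambda)e^2 .
\]
By convexity it suffices to check $\lambda=1$ and $\lambda=0$. The first case follows from \eqref{mom} and \eqref{id}. In the second case,
\[
\alpha^2\bar U^2+\tfrac38\alpha\cD\le\tfrac12\alpha\cD\le P(e^2)-(1-2\alpha a^i)e^2\le P(e^2)-\tfrac34e^2 .
\]
Since $\alpha\chi\le1/8$, \eqref{err} and \eqref{v} now give
\[
\E_t(e^i_{t+1})^2\le P(e^2)-\tfrac18\alpha\cD(e)-\tfrac34(1-\lambda)e^2+\alpha^2\sigma_t^2 .
\]
Let $\langle F\rangle=\sum_{t<T}\sum_i\pi^i\E F^i_t$ and $J=\alpha^2\sum_{t<T}\sigma_t^2$. By \eqref{pi}, $\langle P(e^2)\rangle\le\langle e^2\rangle$. Summing the last inequality, and then using \eqref{v} again, gives
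\begin{equation}\label{three}
\langle\cD(e)\rangle\le8J/\alpha,\qquad\langle(1-\lambda)e^2\rangle\le4J/3,\qquad\langle v^2\rangle\le3J .
\end{equation}

Next fix an agent $j$ and times $r=t-k$ and $t<T$, with $0\le k\le m$. At negative times put $\lambda_s=1$ and $v_s=0$. Let
\[
\Lambda_s=\prod_{r\le l<s}\lambda_l,\qquad M=\max_{r\le s\le t}\Bigl|\sum_{r\le l<s}(\alpha\bar U_l(e)+v_l)\Bigr| .
\]
Iterating \eqref{err} expresses $e_s-\Lambda_se_r$ as a combination of the terms $\alpha\bar U_l(e)+v_l$ with monotone coefficients in $[0,1]$. Summation by parts gives $|e_s-\Lambda_se_r|\le2M$. With sums over $r\le s<t$, we also have
\[
(1-\Lambda_t)^2\le1-\Lambda_t^3\le3\sum_s(1-\lambda_s)\Lambda_s^3,\qquad\sum_s(1-\lambda_s)\Lambda_s\le1 .
\]
Since $(\Lambda_se_r)^2\le2e_s^2+8M^2$, it follows that
\[
(e_t-e_r)^2\le2(1-\Lambda_t)^2e_r^2+8M^2\le12\sum_s(1-\lambda_s)e_s^2+56M^2 .
\]
Doob's inequality and \eqref{mom} give $\E M^2\le\sum_s\E\bigl(8v_s^2+2m\alpha^2\dm\cD_s(e)\bigr)$. Each $s$ occurs for at most $m$ values of $t$. Hence, for all $k\le m$,
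\[
\sum_{t<T}\E(e^j_t-e^j_{t-k})^2\le B^j:=448m\sum_{s<T}\E\bigl[(1-\lambda^j_s)(e^j_s)^2+(v^j_s)^2+m\alpha^2\dm\cD^j_s(e)\bigr].
\]

Finally, $(e^i_t-e^j_t)^2\le2(e^i_t-e^j_{t-k})^2+2(e^j_{t-k}-e^j_t)^2$. By \eqref{pi} and \eqref{three},
\[
\sum_{t<T}\E\,\cE_m(e_t)\le2\langle\cD(e)\rangle+2\dm\sum_j\pi^jB^j\le C_0(1+\alpha\dm m)^2J/\alpha .
\]
\end{IEEEproof}

\section{Proof of Theorem \ref{T3}}
Here $\phi^i(x)=x$ and $\theta>0$. Let $Y^h_t\in\mathbb R^n$ solve \eqref{sys} with $\xi=0$ and with the $h$-th unit vector as initial state. For a nonnegative quadratic form $\Phi$, put
\[
\mathcal H(\Phi)=\sum_{t\ge0}\sum_h\E\,\Phi(Y^h_t).
\]
Let $\tilde x_t=\sum_hx_0^hY^h_t$. The next proposition holds for any graph.

\begin{Proposition}\label{P3}
We have $\sum_t\E\,\Phi(\tilde x_t)\le\mathcal H(\Phi)\|x_0\|^2$ and $\E(\tilde x^i_t-z^i_t)^2\le\alpha\chi\theta^{-1}\|x_0\|_\infty^2$. Moreover,
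\[
\E\,\Phi(x_t)\le\alpha^2\nu^2\mathcal H(\Phi)+\E\,\Phi(\tilde x_t),\qquad
\E\,\Phi(e_t)\le\alpha^2\nu^2\mathcal H(\Phi)+\E\,\Phi(\tilde x_t-z_t).
\]
\end{Proposition}
\begin{IEEEproof}
The first claim is the Cauchy--Schwarz inequality. For the second, Jensen's inequality and \eqref{mom} give
\[
\E_t(\tilde x^i_{t+1}-z^i_{t+1})^2\le P((\tilde x-z)^2)+\alpha^2\chi\cD(\tilde x).
\]
Add $\alpha\chi/\theta$ times \eqref{en} for $\tilde x$. Then $F=\E(\tilde x-z)^2+\alpha\chi\theta^{-1}\E\tilde x^2$ satisfies $F^i_{t+1}\le P^i_t(F)$. So $F$ never exceeds its largest initial value.

By linearity, $x_t-\tilde x_t=\alpha\sum_{s<t}\sum_h\xi^h_sY^{h,s+1}_t$, where $Y^{h,s+1}$ is the unit response started at time $s+1$. The second moments of a unit response, at any pair of times, obey a recursion whose coefficients involve only $\alpha$, $a^{ij}$, $\sigma_b^{ij}$ and $p^{ij}_k$. Hence $Y^{h,s+1}$ has the second moments of $Y^h$ shifted by $s+1$.

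The noise $\xi^h_s$ is independent of $Y^{h,s+1}$. Given all weights and delays, the noises are independent and centered. So the summands are orthogonal to each other, to $\tilde x_t$ and to $z_t$. This proves the last two claims.
\end{IEEEproof}

Now let the graph be strongly connected. It remains to prove $\mathcal H(\cE_m)\le K_m$. For $0<q\le1$, define vectors $y^i_t\in\mathbb R^n$ as follows: $y^i_t=0$ for $t<0$, $y^i_0$ is the $i$-th unit vector, and
\[
y^i_{t+1}=q\bigl(y^i_t+\alpha U^i_t(y)\bigr),\qquad t\ge0 .
\]
For $q=1$, the $h$-th entry of $y^i_t$ is the $i$-th entry of $Y^h_t$. Put
\[
\Gamma^{ij}_q(l)=\sum_{t\in\mathbb Z}\E|y^i_{t+l}-y^j_t|^2,\qquad l\in\mathbb Z .
\]
Each $y^i_t$ is continuous in $q$, so Fatou's lemma gives $\Gamma_1^{ij}(l)\le\liminf_{q\uparrow1}\Gamma_q^{ij}(l)$.

\begin{Proposition}\label{P4}
For $q<1$,
\begin{gather}
\sum_{i,j,k}\pi^ia^{ij}p^{ij}_k\,\Gamma^{ij}_q(k)\le\frac1{q^2\alpha\theta},\label{G1}\\
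|\Gamma^{ij}_q(l+1)-\Gamma^{ij}_q(l)|\le g/q\qquad\text{for all }i,j,l .\label{G2}
\end{gather}
\end{Proposition}
\begin{IEEEproof}
By \eqref{en},
\begin{equation}\label{qen}
\E|y^i_{t+1}|^2\le q^2\bigl(P^i_t(\E|y|^2)-\alpha\theta\,\E\cD^i_t(y)\bigr).
\end{equation}
Summing over $0\le t<T$ shows that $s_T=\max_i\sum_{t\le T}\E|y^i_t|^2$ satisfies $s_T\le1+q^2s_T$. Hence $S^i=\sum_t\E|y^i_t|^2$ is finite, and all series below converge absolutely. Put
\[
D^i=\sum_t\E\cD^i_t(y)=\sum_{j,k}a^{ij}p^{ij}_k\Gamma_q^{ij}(k).
\]
Summing \eqref{qen} over all $t\ge0$ gives $S^i-1\le q^2(S^i-\alpha(\mathcal LS)^i-\alpha\theta D^i)$. Averaging with $\pi$ removes the Laplacian term and proves \eqref{G1}.

For \eqref{G2}, write $y^i_t=qP^i_{t-1}(y)+\zeta^i_t$ for all $t\in\mathbb Z$. Thus $\zeta^i_t=0$ for $t<0$, $\zeta^i_0=y^i_0$, and $\zeta^i_t=q\alpha(U^i_{t-1}(y)-\bar U^i_{t-1}(y))$ for $t>0$. We have
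\[
\E\,\zeta^i_t\cdot y^j_s=0\quad(s<t),\qquad\E\,\zeta^i_t\cdot y^j_t=\mathbf 1_{\{i=j\}}\E|\zeta^i_t|^2 .
\]
For $t>0$ this holds because, given $\mathcal F_{t-1}$, the $\zeta^i_t$ are centered and independent over $i$. For $t=0$ it holds because the unit vectors are orthogonal. By \eqref{mom} and \eqref{G1},
\begin{equation}\label{V}
V^i:=\sum_t\E|\zeta^i_t|^2\le1+q^2\alpha^2\chi D^i\le1+\frac{\alpha\chi}{\theta\pi_{\min}} .
\end{equation}

Put $c^{ij}(l)=\sum_t\E\,y^i_{t+l}\cdot y^j_t$. These numbers are bounded, and $c^{ij}(-l)=c^{ji}(l)$. For $l\ge0$, the orthogonality relations give the Yule--Walker equations
\[
c^{ij}(l)=q(1-\alpha a^i)c^{ij}(l-1)+q\alpha\sum_{h,k}a^{ih}p^{ih}_kc^{hj}(l-1-k)+V^i\mathbf 1_{\{j=i,\,l=0\}} .
\]
Let $\delta^{ij}(l)=\Gamma^{ij}_q(l+1)-\Gamma^{ij}_q(l)=2c^{ij}(l)-2c^{ij}(l+1)$. Then
\begin{equation}\label{odd}
\delta^{ij}(-1-l)=-\delta^{ji}(l),
\end{equation}
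and, for $l\ge0$,
\begin{equation}\label{del}
\delta^{ij}(l)=q(1-\alpha a^i)\delta^{ij}(l-1)+q\alpha\sum_{h,k}a^{ih}p^{ih}_k\delta^{hj}(l-1-k)+2V^i\mathbf 1_{\{j=i,\,l=0\}} .
\end{equation}

Let $M=\sup_{i,j,l}|\delta^{ij}(l)|$. It is finite, and it is positive because $\delta^{ii}(0)=\Gamma_q^{ii}(1)\ge1$. By \eqref{odd}, the supremum may be restricted to $l\ge0$. For such $l$, \eqref{del} gives $|\delta^{ij}(l)|\le qM$ unless $j=i$ and $l=0$. Hence $M=\delta^{ii}(0)$ for some $i$.

For this $i$ we have $\delta^{ii}(-1)=-M$ by \eqref{odd}. So \eqref{del} yields
\[
M\le-q(1-\alpha a^i)M+q\alpha a^iM+2V^i .
\]
Since $1+q-2q\alpha a^i\ge2q(1-\alpha\dm)$, the bound \eqref{V} gives $M\le g/q$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{T3}]
By \eqref{G2}, $\Gamma_q^{ij}(0)\le\Gamma_q^{ij}(k)+kg/q$. Multiply by $\pi^ia^{ij}p^{ij}_k$, sum over $i,j$ and $k\le m$, and use \eqref{G1}:
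\begin{equation}\label{G3}
\sum_{i,j}\pi^ia^{ij}\sum_{k\le m}p^{ij}_k\,\Gamma^{ij}_q(0)\le q^{-2}K_m .
\end{equation}
Letting $q\uparrow1$ gives $\mathcal H(\cE_m)\le K_m$. Now apply Proposition~\ref{P3} with $r_t=\E\,\cE_m(\tilde x_t)$, and use $\E\,\cE_m(X)\le4\dm\max_i\E(X^i)^2$ for $X=\tilde x_t-z_t$.
\end{IEEEproof}

\section{Proof of Theorem \ref{T4}}
\begin{IEEEproof}
The root component evolves on its own, so Proposition~\ref{P4} applies to it. Let $\pi$ be its vector \eqref{pi}. Since $\theta\ge1/2$, we have $g\le2(1+1/\pi_{\min})$. Fix $o\in\mathcal R$. Combine \eqref{conn} on $\mathcal R$ with \eqref{G3} and \eqref{G2}, and let $q\uparrow1$. This gives
\[
\Gamma_1^{oj}(l)\le B+gl\quad(j\in\mathcal R,\ l\ge0),\qquad B=C(\alpha^{-1}+m).
\]

Let $\eta$ solve \eqref{sys} with zero initial state and with the terms $\alpha\xi^i_t$ replaced by independent random signs, independent of all other data. Fix $T$ and put $F^i_t=\E(\eta^i_t-\eta^o_T)^2$ for $t\le T$. Expanding in unit responses, as in Proposition~\ref{P3}, shows that $F^i_t\le\Gamma_1^{oi}(T-t)$. It also shows that $F^i_T\uparrow\Gamma_1^{oi}(0)$ as $T\to\infty$. In particular,
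\begin{equation}\label{bd}
F^i_t\le B+g(T-t)\qquad\text{if }i\in\mathcal R\text{ or }t\le0,
\end{equation}
where for $t\le0$ we use $\eta^i_t=0=\eta^o_t$.

Condition on the data and signs of $\mathcal R$ at all times. This fixes $\eta^o_T$ and leaves the law of the remaining data unchanged. Applying \eqref{en} to $\eta-\eta^o_T$ and taking expectations gives
\[
F^i_{t+1}\le P^i_t(F)+1,\qquad i\notin\mathcal R,\quad0\le t<T .
\]

Let $h^i$ be the mean hitting time of $\mathcal R$ from $i$ for the continuous-time chain with jump rates $a^{ij}$. It is finite and depends only on $A$. Also $h=0$ on $\mathcal R$ and $\mathcal Lh=1$ off $\mathcal R$. Put
\[
G^i_t=B+g(T-t)+Lh^i,\qquad L=(1+g)/\alpha+g\dm m .
\]
For $i\notin\mathcal R$,
\[
P^i_t(G)+1=G^i_t-\alpha L+\alpha g\sum_ja^{ij}\E d^{ij}_t+1\le G^i_t-g=G^i_{t+1}.
\]
Together with \eqref{bd}, induction on $t$ gives $F\le G$. Therefore $\Gamma_1^{oi}(0)\le B+Lh^i\le C(\alpha^{-1}+m)$ for every $i\in N$.

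It follows that $\mathcal H(\Phi)\le C(\alpha^{-1}+m)$ for $\Phi(y)=\sum_{i,j}(y^i-y^j)^2$. Proposition~\ref{P3} completes the proof.
\end{IEEEproof}

\section{Proof of Theorem \ref{T5}}
\begin{IEEEproof}
{\bf a)} Here $\sigma_t=\nu$. The sum $s_t=n^{-1/2}\sum_ie^i_t$ satisfies $s_{t+1}=\rho s_t+\alpha_tn^{-1/2}\sum_i\xi^i_t$. Hence $\E\|e_T\|^2\ge\E s_T^2=Q_T$.

{\bf b)} The computation is a discrete analogue of that in \cite{KM}. For $\omega^n=1$, the Fourier coefficient $s_t=n^{-1/2}\sum_j\omega^jx^j_t$ satisfies
\[
s_{t+1}=(1-\alpha)s_t+\alpha\omega s_{t-m}+\alpha\hat\xi_t,\qquad\E|\hat\xi_t|^2=\nu^2 .
\]
It contributes $n^{-1}|1-\omega|^2|s_t|^2$ to $\cE_m(x_t)$.

Let $\omega\ne1$. A characteristic root $\lambda$ satisfies $\lambda=1-\alpha+\alpha\omega\lambda^{-m}$. If $|\lambda|\ge1$, the triangle inequality forces $\lambda=\omega\lambda^{-m}=1$, which is impossible. So the recursion is stable. Its limiting covariances $c(l)=\lim_t\E s_{t+l}\bar s_t$ satisfy $c(-l)=\overline{c(l)}$ and
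\[
c(l)=(1-\alpha)c(l-1)+\alpha\omega\,c(l-1-m)+\alpha^2\nu^2\mathbf 1_{\{l=0\}},\qquad0\le l\le m+1 .
\]
These equations have only one solution. Indeed, the Toeplitz matrix of any solution solves the Lyapunov equation of the stable companion matrix.

Try $c(l)=c_0-bl$ for $0\le l\le m+1$, with $c_0$ real and $b=\alpha c_0(1-\omega)/(1+\alpha m)$. Since $\omega\bar b=-b$, the equations with $l\ge1$ hold. The equation with $l=0$ becomes $(1-\alpha)(b+\bar b)=\alpha^2\nu^2$, that is,
\[
|1-\omega|^2c_0=\frac{\alpha\nu^2(1+\alpha m)}{1-\alpha}.
\]
Summing over the $n-1$ roots $\omega\ne1$ gives the limit. Finally, $\chi=0$, $\theta=1/g=1-\alpha$ and $\mu_m=m$, so $K_m=(1+\alpha m)/(\alpha(1-\alpha))$.

{\bf c)} By symmetry, $\epsilon_t=\E(x^i_t-x^{i-1}_t)^2=\E\,\cE_0(x_t)$ does not depend on $i$. The system is the one in b) with $m=0$, driven by uncorrelated inputs of variance $\alpha^2(\nu^2+\beta\epsilon_t)$. Hence
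\[
\epsilon_t=\sum_{s<t}k_{t-1-s}(\nu^2+\beta\epsilon_s),\qquad k_s\ge0,\qquad\sum_sk_s=\frac{(1-1/n)\alpha}{1-\alpha}.
\]
By induction, $\epsilon_t$ is nondecreasing. A finite limit would require $\beta\sum_sk_s<1$. This fails for large $n$, because $\theta<0$ means $\alpha\beta>1-\alpha$.

{\bf d)} Let $0\le r<s$. Each noise vector from the times $r,\dots,s-1$ enters $x^1_s$ with two coefficients of sum $\alpha$, and it does not enter $x^1_r$. So $\E(x^1_s-x^1_r)^2\ge\alpha^2\nu^2(s-r)/2$. Let $(p_k)$ be the law of $d^{31}_t$. Taking the conditional variance given everything except $d^{31}_t$, we get
\[
\E(x^3_{t+1}-x^1_{t+1})^2\ge\frac{\alpha^2}2\sum_{k,l}p_kp_l\,\E(x^1_{t-k}-x^1_{t-l})^2\ge\frac{\alpha^4\nu^2}4\sum_{k,l\le t}p_kp_l|k-l| .
\]
The last sum diverges as $t\to\infty$, because the mean is infinite.

{\bf e)} Put $s_k=x^1_{km}-x^2_{km}$ and $\epsilon=(1-\alpha)^m$. Then $s_{k+1}$ equals $(2\epsilon-1)s_k$ plus an independent centered term of variance $2\alpha\nu^2(1-\epsilon^2)/(2-\alpha)$. Hence
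\[
\lim_k\E s_k^2=\frac{\alpha\nu^2(1+\epsilon)}{2(2-\alpha)\epsilon}\ge\frac{\alpha\nu^2}{4\epsilon}.
\]
\end{IEEEproof}

\begin{thebibliography}{99}
\bibitem{Huang} M. Huang, ``Stochastic approximation for consensus: A new approach via ergodic backward products,'' \emph{IEEE Trans. Autom. Control}, vol. 57, no. 12, 2012.
\bibitem{AFJV} N. Amelina, A. Fradkov, Y. Jiang, and D. J. Vergados, ``Approximate consensus multi-agent control under stochastic environment with application to load balancing,'' arXiv:1306.3378, 2013.
\bibitem{AF} N. O. Amelina and A. L. Fradkov, ``Approximate consensus in the dynamic stochastic network with incomplete information and measurement delays,'' \emph{Autom. Remote Control}, vol. 73, no. 11, pp. 1765--1783, 2012.
\bibitem{AGK} N. Amelina, O. Granichin, and A. Kornivetc, ``Local voting protocol in decentralized load balancing problem with switched topology, noise, and delays,'' in \emph{Proc. IEEE Conf. Decision and Control}, 2013.
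\bibitem{AAIJ} K. Amelin, N. Amelina, Y. Ivanskiy, and Y. Jiang, ``Local voting protocol step-size choice for consensus achievement,'' \emph{Int. J. Intelligent Engineering Informatics}, vol. 6, no. 1/2, 2018.
\bibitem{XBK} L. Xiao, S. Boyd, and S.-J. Kim, ``Distributed average consensus with least-mean-square deviation,'' \emph{J. Parallel Distrib. Comput.}, vol. 67, 2007.
\bibitem{JO} A. Jadbabaie and A. Olshevsky, ``Scaling laws for consensus protocols subject to noise,'' arXiv:1508.00036.
\bibitem{VFP} R. Vizuete, P. Frasca, and E. Panteley, ``On the influence of noise in randomized consensus algorithms,'' arXiv:2006.05753.
\bibitem{CSL} S. H. Cen, V. Srivastava, and N. E. Leonard, ``Robustness and centrality in Markov-switching networks,'' arXiv:2606.25888.
\bibitem{YS} T. Yonaiyama and K. Sato, ``Performance bound analysis of linear consensus algorithm on strongly connected graphs using effective resistance and reversiblization,'' arXiv:2502.19720.
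\bibitem{ZLZ} X. Zong, T. Li, and J.-F. Zhang, ``Consensus conditions of continuous-time multi-agent systems with time-delays and measurement noises,'' \emph{Automatica}, vol. 99, pp. 412--419, 2019.
\bibitem{WZWZ} M.-Y. Wang, X. Zong, J. Wang, and J.-F. Zhang, ``Differential privacy of initial histories in multi-agent consensus with communication delays,'' arXiv:2606.15135.
\bibitem{HY} R. Hannah and W. Yin, ``On unbounded delays in asynchronous parallel fixed-point algorithms,'' arXiv:1609.04746.
\bibitem{AGaK} A. Attia, O. Gaash, and T. Koren, ``Faster stochastic optimization with arbitrary delays via asynchronous mini-batching,'' arXiv:2408.07503.
\bibitem{CS} N. Chopra and M. W. Spong, ``Passivity-based control of multi-agent systems,'' in \emph{Advances in Robot Control}. Springer, 2006.
\bibitem{Davis} B. Davis, ``On the integrability of the martingale square function,'' \emph{Israel J. Math.}, vol. 8, pp. 187--190, 1970.
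\bibitem{KM} U. K\"uchler and B. Mensch, ``Langevin's stochastic differential equation extended by a time-delayed term,'' \emph{Stochastics and Stochastics Reports}, vol. 40, 1992.
\end{thebibliography}
\end{document}
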